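# A limited memory working-set algorithm for least squares semidefinite programming with many constraints, and its complexity in exact arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the problem of finding the positive semidefinite matrix of order $n$ that is nearest to a given matrix and satisfies $m\ge n$ linear equalities and inequalities. We propose a working-set algorithm that needs only feasibility and a bound on the data and on the optimal distance. It reaches accuracy $\varepsilon$ in the objective and the constraints after a number of phases that is logarithmic in $m$, $1/\varepsilon$ and this bound. A phase uses one fixed Newton-type matrix, $O((n+\sqrt m)\log m)$ spectral decompositions and a working set of $O(\sqrt m)$ constraints. In exact real arithmetic, with spectral decomposition as a primitive, the expected cost of a phase is that of $m$ dual gradient evaluations, up to logarithmic factors. Only $O(n+\sqrt m)$ vectors of length $m$ are stored besides the data. For $O(n^2)$ constraints with $O(n^2)$ nonzeros in total, as in correlation matrix calibration, this gives $\tilde O(n^5)$ operations per phase and $O(n^3)$ storage with classical matrix multiplication. With the current fast matrix multiplication bounds it gives $n^{4.125+o(1)}$ operations per phase. The best earlier exponent known to us is $4.5$, even without inequalities. The same bounds hold for linear objectives, and in particular for the Lovász theta function.

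**Keywords** Matrix approximation · Working set · Limited memory · Semidefinite programming · Arithmetic complexity

**Mathematics Subject Classification** 65K05 · 90C22 · 90C60

## 1 Introduction

This paper studies the cost of solving, to high accuracy, the problem

$$
\begin{cases}\min & f(X):=\frac12\|X-C\|_F^2\\ \text{s.t.} & \langle A_i,X\rangle=b_i,\quad i\in\mathcal E,\\ & \langle A_i,X\rangle\ge b_i,\quad i\in\mathcal I,\\ & X\in\mathcal S^n_+ .\end{cases}\tag{1.1}
$$

Here $C$ and the $A_i$ lie in the space $\mathcal S^n$ of symmetric matrices, $\mathcal S^n_+$ is the positive semidefinite cone, and $\mathcal E,\mathcal I$ partition $\{1,\dots,m\}$. We write $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$, let $N$ be the total number of nonzeros of the $A_i$, and denote the solution by $X^*$. Infeasibility is measured by

$$\operatorname{res}(X)=\sum_{i\in\mathcal E}|b_i-\langle A_i,X\rangle|+\sum_{i\in\mathcal I}(b_i-\langle A_i,X\rangle)_+ .$$

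The main example is the nearest correlation matrix problem (Higham 2002) with bounds on a set $\mathcal B$ of entries above the diagonal:

$$\min\{f(X):\ X\in\mathcal S^n_+,\ \ X_{ii}=1\ (1\le i\le n),\ \ \underline X_{ij}\le X_{ij}\le\overline X_{ij}\ ((i,j)\in\mathcal B)\}.\tag{1.2}$$

It arises in stress testing, where $m$ can be of order $n^2$.

Most methods for (1.1) work with the dual problem

$$\min\{\phi(y):=\tfrac12\|(C+\mathcal A^*y)_+\|_F^2-b^Ty:\ \ y_i\ge0,\ i\in\mathcal I\},\tag{1.3}$$

where $(\cdot)_+$ is the projection onto $\mathcal S^n_+$. A gradient of $\phi$ costs one spectral decomposition and one pass over the data. Malick (2004) and Boyd and Xiao (2005) applied quasi-Newton and projected gradient methods to (1.3). He et al. (2011) and Sun et al. (2016) developed splitting and accelerated block methods. Without regularity assumptions, the available iteration bounds for such methods are at best polynomial in $1/\varepsilon$. Newton methods (Qi and Sun 2006; Gao and Sun 2009) converge quadratically near nondegenerate solutions, but each step needs a new linear system of order $m$. Moreover, degeneracy is common when there are many inequalities (Cui et al. 2020).

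Shen et al. (2020) addressed large $m$ by combining an active set estimate with L-BFGS. Their algorithm stores a few vectors of length $m$ and performed well with over half a million constraints. They proved global convergence, without a rate, assuming that the iterates, the L-BFGS matrices and their inverses stay bounded. Their work leads to the question considered here. Can high accuracy be guaranteed on every instance, with limited memory and without the cost of dense linear algebra of order $m$?

We count exact real arithmetic operations, comparisons, square roots and draws of random integers at unit cost. Spectral decompositions of order $n$ are exact primitives and are counted separately. Let $\omega\in[2,3]$ be any number such that matrices of order $n$ can be multiplied with $O(n^\omega)$ operations and $O(n^2)$ storage. Put

$$\tau=n^\omega+N+m,\qquad \sigma=\max\{n,\lceil\sqrt m\,\rceil\}.$$

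Thus $\tau$ is the cost of a dual gradient when a spectral decomposition is charged as a matrix product. The symbol $\tilde O$ hides powers of $\log m$. We assume $m\ge n\ge2$; the first inequality can be arranged by adding trivial constraints.

Suppose that (1.1) is feasible and that a known number $B\ge2$ bounds the entries of the data and $\|X^*-C\|_F$. Our main result (Theorem 3.8) is an algorithm that returns $X\succ0$ with

$$f(X)\le f(X^*)+\varepsilon,\qquad \operatorname{res}(X)\le\varepsilon\tag{1.4}$$

after $O(\log(mB/\varepsilon))$ phases. Each phase has the following properties.

* It performs $O(\sigma\log m)$ spectral decompositions and $O(\sigma\log m)$ solves with a single matrix of order $m$.
* At most $50m/\sigma\le50\sqrt m$ constraints enter its working set, however many are active at the solution.
* For any memory parameter $\ell\in\{1,\dots,\sigma\}$, it takes $\tilde O(m\tau\sigma/\ell)$ further operations in expectation and stores $O(m\ell+n^2+N)$ numbers.

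For $\ell=\sigma$ the cost is $\tilde O(m\tau)$. Up to logarithms, this is the usual worst-case bound for solving one Newton system by conjugate gradients. No constraint qualification, nondegeneracy or strict complementarity is needed.

The earlier methods with logarithmic dependence on $\varepsilon$ are of three kinds. Cutting plane methods need $\tilde O(m)$ oracle calls per digit, but store $m^2$ numbers and cost $\tilde O(m\tau+m^3)$ (Lee et al. 2015; Jiang et al. 2020b). Our bound removes the term $m^3$. Short-step interior point methods with conjugate gradients cost $O(\sqrt{n+|\mathcal I|}\,m\tau)$ per digit. Our bound removes the square root. Finally, the fastest interior point methods maintain dense inverses (Jiang et al. 2020a; Huang et al. 2022; Song and Zhang 2026). They allow dense $A_i$, but are stated for equality constraints, and their best exponent for $m=\Theta(n^2)$ is $9/2$. The faster sparse solver of Song and Zhang (2026) concerns $m=\Theta(n)$.

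Table 1 compares the exponents. Its last column uses the matrix multiplication bounds recalled in Sect. 4.

**Table 1** Exponent of $n$ in the number of arithmetic operations when $m,N=\Theta(n^2)$

| Method | Inequalities | Classical products | Fast products |
|---|---|---|---|
| Cutting plane | yes | 6 | 6 |
| Interior point, conjugate gradients | yes | 6 | 5.25 |
| Interior point, conjugate gradients | no | 5.5 | 4.75 |
| Interior point, maintained inverses | no | 6 | 4.5 |
| This paper | yes | 5 | 4.125 |

Section 2 describes the algorithm, and Remark 2.2 credits the ideas it borrows. Section 3 proves convergence and the complexity bound. Section 4 treats problems with a quadratic number of constraints, and Sect. 5 concludes.

## 2 Working-set algorithm

Put

$$w=m/\sigma,\qquad \nu=wn+2m,\qquad\theta=300\sigma .$$

Then $1\le w\le\sqrt m\le\sigma$, $\nu\le3m$ and $\theta w=300m$.

We work in $\mathbb V=\mathcal S^n\times\mathbb R^{2m}$. An element $u$ has a matrix part $U$ and scalar parts $u_1,\dots,u_{2m}$. The inner product is

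$$\langle u,u'\rangle_w=w\operatorname{tr}(UU')+\sum_iu_iu_i',$$

and $\|\cdot\|$ is the associated norm. Scalar functions act on $U$ through its eigenvalues, and $\succeq$ is understood part by part. We write $e=(I,1,\dots,1)$ and $\|u\|_1=\langle e,|u|\rangle_w$, so that $\|e\|_1=\nu$.

For a parameter $\rho>0$, we restrict the dual variable to the box $[\underline y,\overline y]$. Here $\overline y_i=\rho$ for all $i$, while $\underline y_i=-\rho$ for $i\in\mathcal E$ and $\underline y_i=0$ for $i\in\mathcal I$. Let $\mathcal M\subset\mathbb V\times\mathbb V$ be the affine set of all pairs

$$x=(X,\xi,\xi'),\qquad s=(S,\ y-\underline y,\ \overline y-y)\qquad(\xi,\xi',y\in\mathbb R^m)$$

such that

$$wS=X-C-\mathcal A^*y,\qquad \xi-\xi'=\mathcal A(X)-b.\tag{2.1}$$

For $\mu>0$ define

$$\mathcal N(\mu)=\{(x,s)\in\mathcal M:\ x,s\succ0,\ \ \lambda_{\min}(XS)\ge\mu,\ \ x_is_i\ge\mu\ \forall i,\ \ \langle x,s\rangle_w\le60\nu\mu\}.$$

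A phase moves from $\mathcal N(\mu)$ to $\mathcal N(\mu/2)$.

### 2.1 Limited memory procedure

A phase solves many systems with one matrix. We use the block Krylov representation of the inverse due to Eberly et al. (2006, 2007), which rests on block Hankel inversion (Labahn et al. 1990). The next proposition is essentially theirs. We include a proof for positive definite matrices, which also gives the storage bound.

**Proposition 2.1** *Let $M$ be symmetric positive definite of order $m$, let a product with $M$ cost $O(\tau)$ operations, and let $1\le\ell\le m$. There is a randomized preprocessing that uses, in expectation, $O(m/\ell)$ products of $M$ with $m\times\ell$ matrices and $\tilde O(m^2+m\ell^{\omega-1})$ other operations. After it, any system $My=r$ can be solved exactly in $O(m\tau/\ell)+\tilde O(m\ell)$ operations. The storage is $O(m\ell)$, besides that needed for a product with $M$.*

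*Proof* Border $M$ by an identity block so that its order is $m'=\ell d\le2m$, where $d=\lceil m/\ell\rceil$. Let $E\in\mathbb R^{m'\times\ell}$ consist of $d$ stacked identity matrices. For a positive diagonal matrix $D$, put

$$\tilde M=DMD,\qquad K=[E,\ \tilde ME,\ \dots,\ \tilde M^{d-1}E].$$

*Choice of $D$.* We first show that $\det K$ is a nonzero polynomial in the entries of $D$. Take $D=\operatorname{diag}(t,t^2,\dots,t^{m'})$ and let $t\downarrow0$. If $cI\preceq M\preceq c'I$ with $c>0$, then $cD^2\preceq\tilde M\preceq c'D^2$. So the $i$th largest eigenvalue $\lambda_i$ of $\tilde M$ lies in $[ct^{2i},c't^{2i}]$. Its unit eigenvector $q_i$ satisfies $\|Dq_i\|_2^2\le\lambda_i/c$ and $\|D^{-1}q_i\|_2^2\le c'/\lambda_i$. Hence the $j$th entry of $q_i$ is $O(t^{|i-j|})$, and with suitable signs $Q=[q_1,\dots,q_{m'}]\to I$.

Laplace expansion along the block columns gives

$$\det(Q^TK)=\sum\pm\prod_{k=0}^{d-1}\Big(\det(Q^TE)_{I_k}\prod_{i\in I_k}\lambda_i^k\Big),$$

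where the sum is over the ordered partitions $(I_0,\dots,I_{d-1})$ of the rows into sets of size $\ell$. Exactly one partition minimizes $\sum_kk\sum_{i\in I_k}i$, namely $I_{d-1}=\{1,\dots,\ell\}$, $I_{d-2}=\{\ell+1,\dots,2\ell\}$, and so on. Its minors tend to $1$, so its term dominates, and $\det K\ne0$ for small $t$.

The degree of $\det K$ is at most $\ell d(d-1)\le4m^2$. Draw the entries of $D$ independently from $\{1,\dots,8m^2\}$. By the Schwartz–Zippel lemma, $K$ is nonsingular with probability at least $1/2$. In that case

$$M^{-1}=DKH^{-1}K^TD,\qquad H=K^T\tilde MK=(H_{i+j})_{i,j=0}^{d-1},\qquad H_j=E^T\tilde M^{j+1}E .$$

We compute $H_0,\dots,H_{2d-1}$ with $2d$ block products and $O(m^2)$ other operations. The matrix $K$ is not stored. A product with $K^T$, or with $K$ by Horner's rule, costs $O(d\tau)$.

*A formula for $H^{-1}$.* For polynomials with $\ell\times\ell$ coefficients $P[i]$ and $P'[j]$, put $(P,P')=\sum_{i,j}P[i]^TH_{i+j}P'[j]$. Let $P_0,\dots,P_d$ be the monic polynomials of degrees $0,\dots,d$ for which $Z_{k,j}:=(t^jI,P_k)$ vanishes when $j<k$. They satisfy

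$$P_{k+1}=tP_k-P_k\alpha_k-P_{k-1}\beta_k,\tag{2.2}$$

where $P_{-1}=0$, $\beta_0=0$, and

$$\beta_k=Z_{k-1,k-1}^{-1}Z_{k,k},\qquad\alpha_k=Z_{k,k}^{-1}(Z_{k,k+1}-Z_{k-1,k}\beta_k).$$

The matrices $Z_{k,k}=(P_k,P_k)$, $k<d$, are the block pivots of the positive semidefinite matrix $H$. If $K$ is singular, we meet a singular pivot and draw $D$ again. Otherwise, by orthogonality, the $(i,j)$ block of $H^{-1}$ is the coefficient of $t^iz^j$ in

$$\Gamma(t,z)=\sum_{k<d}P_k(t)Z_{k,k}^{-1}P_k(z)^T .$$

The matrix $Z_{k,k}\alpha_k=(P_k,tP_k)$ is symmetric. Inserting (2.2) therefore makes the sum telescope:

$$(t-z)\Gamma(t,z)=F(t)G(z)^T-G(t)F(z)^T,\qquad F=P_d,\quad G=P_{d-1}Z_{d-1,d-1}^{-1}.$$

Comparing coefficients, we obtain for a vector $r$ with blocks $r_0,\dots,r_{d-1}$

$$(H^{-1}r)_i=\sum_{k\ge0}\Big(F[i+1+k]\sum_{j\ge k}G[j-k]^Tr_j-G[i+1+k]\sum_{j\ge k}F[j-k]^Tr_j\Big).$$

These four convolutions cost $\tilde O(\ell^2d)=\tilde O(m\ell)$ by the fast Fourier transform.

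*Computing $F$ and $G$.* Steps $k,\dots,k+p-1$ of (2.2) give $[P_{k+p},P_{k+p-1}]=[P_k,P_{k-1}]\Theta$, where $\Theta$ is a $2\ell\times2\ell$ polynomial of degree at most $p$. Consequently

$$[Z_{k+p,j},\,Z_{k+p-1,j}]=\sum_i[Z_{k,j+i},\,Z_{k-1,j+i}]\,\Theta[i].\tag{2.3}$$

By induction, $\Theta$ is determined by the $Z_{k,j}$ and $Z_{k-1,j}$ with $\max\{0,k-1\}\le j\le k+2p-1$. We compute it recursively. First treat the first half of the steps. Then obtain the data for the second half from the convolution (2.3), treat that half, and multiply the two polynomials. The work outside the two recursive calls is $\tilde O(\ell^\omega p)$, with storage $O(\ell^2p)$. Starting from $Z_{0,j}=H_j$ and $p=d$, the total is $\tilde O(m\ell^{\omega-1})$ operations and $O(m\ell)$ storage. □

### 2.2 Scaling and the target of a phase

Let $(x^0,s^0)\in\mathcal N(\mu)$ be the pair at the start of a phase. Let $W\succ0$ be the scaling matrix of Nesterov and Todd (1997), defined by $WS^0W=X^0$, and let $\delta_i=(x_i^0/s_i^0)^{1/2}$. Throughout the phase we use the fixed scaling

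$$\hat x=\mu^{-1/2}\big(W^{-1/2}XW^{-1/2},\ (x_i/\delta_i)_i\big),\qquad\hat s=\mu^{-1/2}\big(W^{1/2}SW^{1/2},\ (\delta_is_i)_i\big).\tag{2.4}$$

It preserves positivity. It divides $\langle x,s\rangle_w$, the products $x_is_i$ and the eigenvalues of $XS$ by $\mu$. Let $\hat{\mathcal M}$ be the image of $\mathcal M$. The starting pair becomes $(v,v)$, where

$$v\succeq e,\qquad\|v\|^2\le60\nu.\tag{2.5}$$

For every $p\in\mathbb V$ there is exactly one pair in $\hat{\mathcal M}$ with $\hat x+\hat s=p$. Indeed, this condition prescribes $X+WSW$ and all $x_i+\delta_i^2s_i$. Write $W=Q\operatorname{diag}(\lambda)Q^T$. The first equation of (2.1) then gives $X=X_p+\mathcal G(\mathcal A^*y)$, where $X_p$ does not depend on $y$ and

$$\mathcal G(Y)=Q\big(\Omega\circ(Q^TYQ)\big)Q^T,\qquad\Omega_{ij}=\frac{\lambda_i\lambda_j}{w+\lambda_i\lambda_j}.$$

Here $\circ$ is the entrywise product. The second equation of (2.1) becomes a system $My=r$ with

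$$M=\mathcal A\mathcal G\mathcal A^*+\operatorname{diag}(\delta_i^2+\delta_{m+i}^2)_{i=1}^m\succ0.\tag{2.6}$$

For this unique pair we define

$$\mathcal R(p)=\hat x-\hat s .$$

The map $\mathcal R$ is affine, and $\mathcal R(2v)=0$. We denote its linear part by $R$. An evaluation of $\mathcal R$ costs one solve with $M$ and $O(\tau)$ other operations. A product with $M$ also costs $O(\tau)$.

For $t\ge0$ define

$$
\begin{aligned}
h_0(t)&=\Big(1-\frac t{16}\Big)_++\frac1{16}\Big(2-\frac t\theta\Big),\\
h_1(t)&=\Big(1-\frac t{16}\Big)_++\frac1{16}\Big(2-\frac t{\theta w}\Big)+\frac1{16}\Big(1-\frac t{2\theta}\Big)_+ .
\end{aligned}\tag{2.7}
$$

For real $t$ let $a_k(t)=|t|+2h_k(|t|)$, $k=0,1$. Put

$$a(u)=\big(a_0(U),a_1(u_1),\dots,a_1(u_{2m})\big),\qquad T(u)=\mathcal R(a(u)).$$

By the definition of $\mathcal R$, for every $u\in\mathbb V$ the pair

$$\hat x(u)=\tfrac12\big(a(u)+T(u)\big),\qquad\hat s(u)=\tfrac12\big(a(u)-T(u)\big)\tag{2.8}$$

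lies in $\hat{\mathcal M}$. The target of the phase is the fixed point of $T$.

### 2.3 Detection of the working set and determination of the search direction

We keep a working set $J\subseteq\{1,\dots,2m\}$ of scalar indices. Write $u_J$ for the corresponding parts of $u$, and $u_{J^c}$ for all other parts, including $U$. We call $(u,J)$ *admissible* if $|u_i|\le\theta$ for all scalar indices $i\notin J$. Let

$$\gamma=\frac1{8\theta w},\qquad q=\lceil8w\rceil,\qquad\kappa=\Big(\sum_{j=0}^{q-1}(1-\gamma)^j\Big)^{-1},\qquad\pi_j=\kappa(1-\gamma)^{q-1-j}.$$

The weights $\pi_0,\dots,\pi_{q-1}$ sum to one.

Starting from $u^0=u$, we make $q$ sweeps on the working set while the other parts are frozen:

$$u_J^{j+1}=T(u^j)_J,\qquad u^{j+1}_{J^c}=u_{J^c},\qquad j=0,\dots,q-1.\tag{2.9}$$

The other parts then take one averaged step:

$$\bar u_J=u_J^q,\qquad\bar u_{J^c}=\sum_{j=0}^{q-1}\pi_jT(u^j)_{J^c}.\tag{2.10}$$

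The search direction is $\bar u-u$. Since $\mathcal R$ is affine,

$$T(u^j)_J=T(u)_J+R_{JJ}\big(a(u^j)-a(u)\big)_J,\qquad\bar u_{J^c}=\mathcal R\Big(\sum_j\pi_ja(u^j)\Big)_{J^c}.$$

Given the principal submatrix $R_{JJ}$, the direction therefore costs one spectral decomposition, two evaluations of $\mathcal R$ and $O(\tau+q|J|^2)$ operations.

We follow the direction until the step length is one or a scalar outside $J$ reaches $\pm\theta$. Such a scalar joins $J$ for the rest of the phase. The map $R$ is self-adjoint (Lemma 3.1), so one more evaluation of $\mathcal R$ gives the new row and column of $R_{JJ}$.

### 2.4 Algorithm

Let $\bar k=\lceil50w+192\,\theta\ln(2^{10}\theta w)\rceil=O(\sigma\log m)$.

**Algorithm 1: One phase**

1. Input $(x^0,s^0)\in\mathcal N(\mu)$. Compute the scaling (2.4) and preprocess the matrix (2.6).
2. Set $u=0$ and $J=\emptyset$.
3. Repeat the following $\bar k$ times.
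   * (a) Compute $\bar u$ by (2.9) and (2.10).
   * (b) Find the largest $\alpha\in[0,1]$ such that $(u+\alpha(\bar u-u),J)$ is admissible. Set $u\leftarrow u+\alpha(\bar u-u)$.
   * (c) Add to $J$ every $i\notin J$ with $|u_i|=\theta$, and enlarge $R_{JJ}$.
4. Return the pair whose scaled form is (2.8).

For the starting pair, let $y=(\underline y+\overline y)/2$ and $r=(\overline y-\underline y)/2$, and put

$$t_0=1+2\|C+\mathcal A^*y\|_F+w\rho\max_i(|\operatorname{tr}A_i|+|b_i|),\qquad c=t_0\mathcal A(I)-b .$$

We take $S$ from (2.1), with

$$X=t_0I,\qquad\xi_i=\frac{t_0^2}{wr_i}+(c_i)_+,\qquad\xi_i'=\frac{t_0^2}{wr_i}+(-c_i)_+,\qquad\mu_0=\frac{t_0^2}{2w}.\tag{2.11}$$

**Algorithm 2: Limited memory working-set algorithm**

1. Given $B\ge2$ and $\varepsilon\in(0,1]$, set $\rho=B^2/\varepsilon$. Define $(x,s)$ and $\mu=\mu_0$ by (2.11).
2. While $60\nu\mu>\varepsilon$, replace $(x,s)$ by the output of Algorithm 1 and set $\mu\leftarrow\mu/2$.
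3. Return the matrix part $X$ of $x$.

**Remark 2.1** Three choices reduce the length of a phase.

* The central path corresponds to $a(t)=\sqrt{t^2+4}$. For $t$ of order $m$, its slope differs from $1$ by only about $m^{-2}$. The functions (2.7) let a complementary product grow with $|t|$, and this widens the difference to order $1/m$.
* The weight $w$ confines the eigenvalues of the matrix part of the target to $[-\theta,\theta]$. This part then contracts at rate $1/\sigma$ and needs no working set.
* Only $O(w)$ scalar parts of the target can be large. Step 3(b) detects the scalars that need extra sweeps without restarting the iteration.

The working set is thus not an estimate of the active set. It consists of constraints whose scaled slack or multiplier becomes large during the phase.

**Remark 2.2** Separating a set of dual variables for special treatment, under a memory restriction, is the approach of Shen et al. (2020). Our selection rule and memory procedure are different, and we do not analyze their method. The set $\mathcal N(\mu)$ is a wide neighborhood as in Mizuno et al. (1993). The map $T$ is of Peaceman–Rachford type (Lions and Mercier 1979), and $a$ plays the role of a smoothing function (Chen and Mangasarian 1996). Averaging cheap inner steps between expensive outer steps follows the sliding idea of Lan (2016).

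Reusing a scaling goes back to Karmarkar (1984). Lin et al. (2021) used splitting inside an interior point method. Xiong and Freund (2024) showed that, after rescaling at a central point, the iteration count of a first-order method is governed by the barrier parameter. For (1.1) that parameter is $n+|\mathcal I|$, whereas our count is governed by $n+\sqrt m$. Block Krylov methods were used by Peng and Vempala (2021) to solve a single sparse linear system faster than matrix multiplication.

What is new here is the target (2.7), the working-set rule and their analysis. They make the number of solves small enough for the preprocessing in Proposition 2.1 to pay for all of them.

## 3 Convergence analysis

We make the following assumptions.

* **(A1)** Problem (1.1) is feasible, and $m\ge n\ge2$.
* **(A2)** The number $B\ge2$ bounds $\|X^*-C\|_F$ and the absolute values of the entries of $C$, $b$ and all $A_i$.

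Until Theorem 3.6 we consider one phase, started in $\mathcal N(\mu)$. The first two lemmas show that $T$ is a contraction.

**Lemma 3.1** *The map $R$ is self-adjoint, and $\|Rp\|\le\|p\|$ for all $p\in\mathbb V$.*

*Proof* Let $(x^1,s^1)$ and $(x^2,s^2)$ lie in the linear space parallel to $\mathcal M$. By the homogeneous form of (2.1),

$$\langle x^1,s^2\rangle_w=\langle X^1,X^2-\mathcal A^*y^2\rangle+\mathcal A(X^1)^Ty^2=\langle X^1,X^2\rangle .$$

After scaling, this gives

$$\langle\hat x^1,\hat s^2\rangle_w=\langle\hat x^2,\hat s^1\rangle_w,\qquad\langle\hat x^1,\hat s^1\rangle_w\ge0.\tag{3.1}$$

By the first relation, $\langle\hat x^1-\hat s^1,\hat x^2+\hat s^2\rangle_w$ is symmetric in the two pairs. By the second, $\|\hat x^1-\hat s^1\|\le\|\hat x^1+\hat s^1\|$. □

Define $\Psi(t)=\min\{t^2,\theta|t|\}$.

**Lemma 3.2** *For all $U,U'\in\mathcal S^n$ and $t,t'\in\mathbb R$,*

*(i) $\|a_0(U)-a_0(U')\|_F^2\le(1-\frac1{8\theta})\|U-U'\|_F^2$;*

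*(ii) $(a_1(t)-a_1(t'))^2\le(1-\gamma)(t-t')^2$;*

*(iii) $(a_1(t)-a_1(t'))^2\le(t-t')^2-\frac1{16\theta}\Psi(t-t')$, provided that $|t|\le\theta$.*

*In particular, $T$ has a unique fixed point $u^*$.*

*Proof* The functions $a_k$ are even, continuous and piecewise linear. On $t>0$ their slopes $1+2h_k'$ are nonnegative. By (2.7), away from the breakpoints,

$$|a_0'|\le1-\tfrac1{8\theta},\qquad|a_1'|\le1-\gamma,\qquad|a_1'|\le1-\tfrac1{16\theta}\ \text{ on }(-2\theta,2\theta).$$

This gives (ii). If $(\lambda_i,q_i)$ and $(\lambda_j',q_j')$ are orthonormal eigenpairs of $U$ and $U'$, then

$$\|g(U)-g(U')\|_F^2=\sum_{i,j}(g(\lambda_i)-g(\lambda_j'))^2(q_i^Tq_j')^2$$

for every function $g$. Using this for $a_0$ and for the identity gives (i).

If $|t|\le\theta$, the segment from $t$ to $t'$ meets $[-2\theta,2\theta]$ in a set of length at least $\min\{|t-t'|,\theta\}$. Hence

$$|a_1(t)-a_1(t')|\le|t-t'|-\tfrac1{16\theta}\min\{|t-t'|,\theta\}.$$

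Multiplying by the inequality $|a_1(t)-a_1(t')|\le|t-t'|$ gives (iii). Finally, $T$ is a strict contraction by (i), (ii) and Lemma 3.1. □

We next show that the target has a small $\ell_1$ norm and is better centered than the definition of $\mathcal N(\mu)$ requires. Write $\hat x^*=\hat x(u^*)$ and $\hat s^*=\hat s(u^*)$.

**Lemma 3.3** *We have $\|u^*\|_1\le\theta w$, and hence $\|U^*\|_2\le\theta$ and $|u_i^*|\le\theta w$. Moreover,*

$$\hat x^*,\hat s^*\succeq\tfrac1{16}e,\qquad\lambda_{\min}(\hat X^*\hat S^*)\ge1,\qquad\hat x_i^*\hat s_i^*\ge1\ \ \forall i,\qquad\langle\hat x^*,\hat s^*\rangle_w\le22.5\,\nu .$$

*Proof* Since $T(u^*)=u^*$, both $\hat x^*$ and $\hat s^*$ are functions of $u^*$, and their matrix parts commute. Consider an eigenvalue of $U^*$ or a scalar part of $u^*$, with absolute value $t$. Let $h$ be $h_0$ or $h_1$ accordingly. The corresponding values of $\hat x^*$ and $\hat s^*$ are $h(t)$ and $t+h(t)$, in some order. Their product is $\chi(t)=h(t)(t+h(t))$.

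For all $t\ge0$,

$$-\tfrac t{32}\le h(t)\le\big(1-\tfrac t{16}\big)_++\tfrac3{16}.$$

Thus $t+2h(t)\ge\frac{15}{16}t$. If $h(t)<0$, then $\chi(t)\le0$. Otherwise $\chi(t)\le4+\frac3{16}t+(\frac{19}{16})^2$. In both cases $\chi(t)\le6+\frac3{16}t$, so

$$\langle\hat x^*,\hat s^*\rangle_w\le6\nu+\tfrac3{16}\|u^*\|_1.\tag{3.2}$$

By (3.1), $\langle\hat x^*-v,\hat s^*-v\rangle_w\ge0$. Since $\hat x^*+\hat s^*=a(u^*)\succeq\frac{15}{16}|u^*|\succeq0$, (2.5) and (3.2) give

$$\tfrac{15}{16}\|u^*\|_1\le\langle v,a(u^*)\rangle_w\le\|v\|^2+\langle\hat x^*,\hat s^*\rangle_w\le66\nu+\tfrac3{16}\|u^*\|_1 .$$

Therefore $\|u^*\|_1\le88\nu\le264m\le\theta w$. Now (3.2) gives $\langle\hat x^*,\hat s^*\rangle_w\le22.5\nu$.

It follows that $t\le\theta$ in the matrix part and $t\le\theta w$ in the scalar parts. In these ranges $h(t)\ge(1-\frac t{16})_++\frac1{16}\ge\frac1{16}$. If $t\ge16$, then $\chi(t)\ge t/16\ge1$. If $t\le16$, then $\chi(t)\ge(17-t)(17+15t)/256$. This concave function exceeds $1$ at $t=0$ and at $t=16$, so again $\chi(t)\ge1$. □

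The squared distance to $u^*$ is not a suitable merit function, because a large scalar part of $u^*$ may not yet have been detected. We therefore subtract a constant from the term of each such scalar. Define

$$\psi_i(t)=(t-u_i^*)^2-\big((|u_i^*|-2\theta)_+\big)^2,$$

$$\Phi_J(u)=w\|U-U^*\|_F^2+\sum_{i\notin J}\psi_i(u_i),\qquad V_J(u)=\Phi_J(u)+\kappa\|u_J-u_J^*\|^2 .$$

These functions are convex on all of $\mathbb V$. We claim that

$$\Psi(t-u_i^*)\le\psi_i(t)\le6\Psi(t-u_i^*)\qquad\text{for }|t|\le\theta.\tag{3.3}$$

Put $\Delta=|t-u_i^*|$ and $c=(|u_i^*|-2\theta)_+$. If $c=0$, then $\psi_i(t)=\Delta^2$ with $\Delta\le3\theta$, and (3.3) follows. If $c>0$, then $\theta\le\Delta-c\le3\theta$. Hence $\Psi(\Delta)=\theta\Delta$, and $\psi_i(t)=(\Delta-c)(\Delta+c)$ lies between $\theta\Delta$ and $6\theta\Delta$. This proves (3.3). In particular, $\Phi_J(u)\ge0$ and $V_J(u)\ge0$ for admissible $(u,J)$.

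We also have $8w\le q\le9w$ and $1/\theta\le q\gamma\le1/2$. Therefore

$$\frac1{9w}\le\frac1q\le\kappa\le\frac2q\le\frac1{4w},\qquad(1-\gamma)^q\le\exp(-1/\theta)\le1-\frac1{96\theta}.\tag{3.4}$$

**Lemma 3.4** *If $(u,J)$ is admissible and $\alpha\in[0,1]$, then*

$$V_J\big(u+\alpha(\bar u-u)\big)\le\Big(1-\frac\alpha{96\theta}\Big)V_J(u).$$

*Proof* By Lemma 3.1, $\|T(u^j)-u^*\|^2\le\|a(u^j)-a(u^*)\|^2$. On the right, apply Lemma 3.2(i) to the matrix part, (ii) to the scalars in $J$, and (iii) with (3.3) to the other scalars. The last step is allowed because $u^j_{J^c}=u_{J^c}$. After subtracting $\sum_{i\notin J}((|u_i^*|-2\theta)_+)^2$ from both sides, we obtain

$$\Phi_J(T(u^j))+\|u_J^{j+1}-u_J^*\|^2\le\Big(1-\frac1{96\theta}\Big)\Phi_J(u)+(1-\gamma)\|u_J^j-u_J^*\|^2 .$$

Multiply by $\pi_j$ and sum over $j$. The terms on $J$ telescope, because $(1-\gamma)\pi_j=\pi_{j-1}$. The function $\Phi_J$ is convex and depends only on the parts in $J^c$, so $\Phi_J(\bar u)\le\sum_j\pi_j\Phi_J(T(u^j))$. Hence

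$$V_J(\bar u)\le\Big(1-\frac1{96\theta}\Big)\Phi_J(u)+(1-\gamma)^q\kappa\|u_J-u_J^*\|^2 .$$

By (3.4), this proves the case $\alpha=1$. Convexity of $V_J$ gives the general case. □

The next lemma shows that enlarging the working set never loses progress, and that it happens rarely.

**Lemma 3.5** *Step 3(c) of Algorithm 1 does not increase $V_J(u)$. Throughout the phase, $V_J(u)\le6\theta^2w$ and $|J|\le50w$.*

*Proof* All pairs $(u,J)$ produced by the algorithm are admissible. By (3.3) and Lemma 3.3, the initial value satisfies

$$V_\emptyset(0)\le w\theta\operatorname{tr}|U^*|+6\theta\sum_i|u_i^*|\le6\theta\|u^*\|_1\le6\theta^2w .$$

Suppose that $i$ joins $J$, and put $\Delta=|u_i-u_i^*|$. Since $|u_i|=\theta$, we have $\Delta\le2\theta w$, and so $\Psi(\Delta)\ge\Delta^2/(2w)\ge2\kappa\Delta^2$. In $V_J$, the term $\psi_i(u_i)\ge\Psi(\Delta)$ is replaced by $\kappa\Delta^2$. Thus $V_J(u)$ decreases by at least $\Psi(\Delta)/2$. Together with Lemma 3.4, this shows that $V_J(u)$ never increases.

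If $|u_i^*|\le\theta/2$, then $\Delta\ge\theta/2$ and the decrease is at least $\theta^2/8$. Since $V_J(u)\ge0$, at most $48w$ such indices join $J$. By Lemma 3.3, at most $2w$ indices satisfy $|u_i^*|>\theta/2$. □

**Theorem 3.6** *If the input of Algorithm 1 lies in $\mathcal N(\mu)$, then its output lies in $\mathcal N(\mu/2)$.*

*Proof* Every iteration with $\alpha<1$ enlarges $J$. By Lemma 3.5, at least $192\theta\ln(2^{10}\theta w)$ iterations have $\alpha=1$. By Lemmas 3.4 and 3.5, the final pair $(u,J)$ satisfies

$$V_J(u)\le\frac{6\theta^2w}{(2^{10}\theta w)^2}=\frac6{2^{20}w}.$$

For $i\notin J$, (3.3) now gives $\Psi(u_i-u_i^*)<\theta^2$, so that $\psi_i(u_i)\ge(u_i-u_i^*)^2$. By (3.4),

$$\|u-u^*\|^2\le9wV_J(u)\le2^{-14}.$$

The maps $a$ and $T$ are nonexpansive, so $\|\hat x(u)-\hat x^*\|$ and $\|\hat s(u)-\hat s^*\|$ are at most $1/128$. Since $w\ge1$ and $\hat x^*,\hat s^*\succeq e/16$, it follows that

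$$\tfrac78\hat x^*\preceq\hat x(u)\preceq\tfrac98\hat x^*,\qquad\tfrac78\hat s^*\preceq\hat s(u)\preceq\tfrac98\hat s^* .$$

By Lemma 3.3, the matrix parts satisfy

$$\hat X\succeq\tfrac78\hat X^*\succeq\tfrac78(\hat S^*)^{-1}\succeq(\tfrac78)^2\hat S^{-1}.$$

Hence $\lambda_{\min}(\hat X\hat S)\ge\frac12$, and likewise $\hat x_i\hat s_i\ge\frac12$. Also

$$\langle\hat x(u),\hat s(u)\rangle_w\le(\tfrac98)^2\cdot22.5\nu\le30\nu .$$

The pair lies in $\hat{\mathcal M}$ by (2.8). Undoing the scaling completes the proof. □

It remains to justify the starting pair and the stopping rule.

**Lemma 3.7** *Assume (A1). The pair (2.11) lies in $\mathcal N(\mu_0)$. Every $(x,s)\in\mathcal M$ with $x,s\succeq0$ satisfies*

$$f(X)+\rho\operatorname{res}(X)+\tfrac12\|X-X^*\|_F^2\le f(X^*)+\langle x,s\rangle_w.\tag{3.5}$$

*Proof* The pair (2.11) satisfies (2.1). The eigenvalues of $wS$ lie in $[t_0/2,3t_0/2]$, so those of $XS$ lie in $[\mu_0,3\mu_0]$. Since $r_i|c_i|\le\rho t_0(|\operatorname{tr}A_i|+|b_i|)\le t_0^2/w$, the scalar products $\xi_ir_i$ and $\xi_i'r_i$ lie in $[2\mu_0,4\mu_0]$. This proves the first claim.

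For the second, let $L(Y,y)=f(Y)+y^T(b-\mathcal A(Y))$. The maximum of $L(Y,\cdot)$ over $[\underline y,\overline y]$ is $f(Y)+\rho\operatorname{res}(Y)$. Since $b-\mathcal A(X)=\xi'-\xi$,

$$f(X)+\rho\operatorname{res}(X)\le L(X,y)+\xi^T(y-\underline y)+\xi'^T(\overline y-y).$$

The vector $y$ lies in the box, and the gradient of $L(\cdot,y)$ at $X$ is $wS\succeq0$. Therefore

$$
\begin{aligned}
f(X^*)\ge L(X^*,y)&=L(X,y)+w\langle S,X^*-X\rangle+\tfrac12\|X^*-X\|_F^2\\
&\ge L(X,y)-w\langle S,X\rangle+\tfrac12\|X^*-X\|_F^2 .
\end{aligned}
$$

Combining the two estimates gives (3.5). □

We can now prove the main result.

**Theorem 3.8** *Assume (A1) and (A2), and use the exact arithmetic model of Sect. 1. Let $0<\varepsilon\le1$ and $\Lambda=\log(mB/\varepsilon)$.*

*(i) Algorithm 2 stops after $O(\Lambda)$ phases and returns $X\succ0$ satisfying (1.4). If (1.3) has a solution $y^*$ with $\|y^*\|_\infty\le B^2/\varepsilon$, then also $\|X-X^*\|_F^2\le\varepsilon$.*

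*(ii) Each phase uses $O(\sigma\log m)$ spectral decompositions of order $n$ and $O(\sigma\log m)$ solves with one positive definite matrix of order $m$. Its working set has at most $50m/\sigma$ elements.*

*(iii) For every integer $\ell$ with $1\le\ell\le\sigma$, the algorithm can be run with storage $O(m\ell+n^2+N)$ and, besides the spectral decompositions, an expected number*

$$\tilde O\Big(\frac\sigma\ell\;m\,(n^\omega+N+m)\,\Lambda\Big)$$

*of operations. Randomness affects only the running time.*

*Proof* (i) By Lemma 3.7 and Theorem 3.6, the current pair always lies in $\mathcal N(\mu)$. The number $\mu_0$ is bounded by a polynomial in $m$, $B$ and $1/\varepsilon$, so there are $O(\Lambda)$ phases. At termination $\langle x,s\rangle_w\le\varepsilon$. Then (3.5) gives $f(X)\le f(X^*)+\varepsilon$ and

$$\operatorname{res}(X)\le(B^2/2+\varepsilon)/\rho\le\varepsilon .$$

Let $y^*$ be as stated, so that it lies in the box. The optimality conditions of (1.3) say that $(C+\mathcal A^*y^*)_+$ is feasible and satisfies complementary slackness. This matrix minimizes $L(\cdot,y^*)$ over $\mathcal S^n_+$, so it equals $X^*$ and the minimum is $f(X^*)$. By strong convexity,

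$$f(X)+\rho\operatorname{res}(X)\ge L(X,y^*)\ge f(X^*)+\tfrac12\|X-X^*\|_F^2 .$$

With (3.5), this gives $\|X-X^*\|_F^2\le\varepsilon$.

(ii) The scaling needs $O(1)$ spectral decompositions. Each iteration needs one more, as does step 4. By Sect. 2.3 and Lemma 3.5, we have $|J|\le50w$, and the map $\mathcal R$ is evaluated at most $2\bar k+50w+1=O(\sigma\log m)$ times.

(iii) Apply Proposition 2.1 to the matrix (2.6). The expected costs in one phase are as follows.

* The preprocessing takes $\tilde O(m\tau+m\ell^{\omega-1})$ operations.
* The evaluations of $a$ and $\mathcal R$ take $\tilde O(\sigma m\tau/\ell+\sigma m\ell)$ operations.
* The sweeps take $O(\bar kqw^2)=\tilde O(\sigma w^3)=\tilde O(m^2)$ operations, because $\sigma w=m$ and $w^2\le m$.

Since $\ell\le\sigma$, $\omega\le3$, $m\le\tau$ and $\sigma^2=O(\tau)$, each of these is $\tilde O(\sigma m\tau/\ell)$. The matrix $R_{JJ}$ has $O(w^2)=O(m)$ entries, and the averages in (2.10) are accumulated as running sums. This gives the storage bound. All systems are solved exactly, so the iterates do not depend on the random choices. □

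## 4 Problems with a quadratic number of constraints

In this section we charge $O(n^3)$ operations for each spectral decomposition and include them in the totals. Let $\omega'\ge3$ be such that an $n\times n$ matrix can be multiplied by an $n\times n^2$ matrix in $O(n^{\omega'})$ operations.

### 4.1 Sparse constraints

**Theorem 4.1** *Under the assumptions of Theorem 3.8, suppose that $m+N=O(n^2)$. Then a matrix $X\succ0$ satisfying (1.4) can be computed*

*(i) in $\tilde O(n^5\Lambda)$ expected operations and $O(n^3)$ storage, with classical matrix multiplication;*

*(ii) in $\tilde O\big((n^{3+\omega/2}+n^{1+\omega'})\Lambda\big)$ expected operations, if $\omega\le5/2$.*

*Proof* Add trivial constraints so that $n^2\le m=O(n^2)$. Then $\sigma=\Theta(n)$. In each phase, the spectral decompositions and the sweeps cost $\tilde O(n^4)$. Part (i) now follows from Theorem 3.8 with $\omega=3$ and $\ell=\sigma$.

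For (ii), use Proposition 2.1 with $\ell=\lceil n^{\omega/2}\rceil$, so that $n\le\ell\le m$. One solve costs

$$\tilde O(n^{2+\omega}/\ell+n^2\ell)=\tilde O(n^{2+\omega/2}),$$

and there are $\tilde O(n)$ solves in a phase.

In the preprocessing, split each block of $\ell$ vectors into $\lceil\ell/n\rceil$ groups of at most $n$ vectors. There are $O(n)$ groups in expectation. Applying $M$ to a group requires applying $\mathcal G$ to at most $n$ matrices, all with the same $Q$. Placing these matrices side by side, and transposing them between products, reduces this to four products of shape $n\times n$ by $n\times n^2$. The other work for the group is $O(n^3)$. Hence all products with $M$ cost $O(n^{1+\omega'})$. The rest of the preprocessing costs $\tilde O(n^4+n^{2+\omega(\omega-1)/2})=\tilde O(n^4)$, because $\omega\le5/2$. □

The bounds of Vassilevska Williams et al. (2024) allow $\omega=2.372$ and $\omega'=3.251$. These already give the exponent $4.251$ in (ii). The bound of OpenAI (2026) allows any $\omega>9/4$, and the rectangular bound quoted by Song and Zhang (2026, Sect. 1.1) allows $\omega'=25/8$. With these values, (ii) becomes

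$$O\big(n^{33/8+\zeta}\,\Lambda\big)\qquad\text{for every fixed }\zeta>0.\tag{4.1}$$

For comparison, a Newton matrix for $n^2$ constraints has $n^4$ entries.

### 4.2 Correlation matrix calibration

Theorem 4.1 applies to every feasible instance of (1.2), and to projection onto the doubly nonnegative cone. In the test families E1 and E2 of Shen et al. (2020), the identity matrix satisfies the bounds strictly. For such problems the output can be made exactly feasible.

**Corollary 4.2** *In (1.2), suppose that $-1\le\underline X_{ij}\le-\eta$ and $\eta\le\overline X_{ij}\le1$ for all $(i,j)\in\mathcal B$, where $0<\eta\le1$. For $0<\varepsilon\le1$, a feasible $X'$ with $\|X'-X^*\|_F\le\varepsilon$ can be computed within the bounds of Theorem 4.1, with $\Lambda=\log\big((n+\|C\|_F)/(\eta\varepsilon)\big)$.*

*Proof* Since $I$ is feasible, we may take $B=n+\|C\|_F$. Compute $X$ with accuracy $\varepsilon'=\eta\varepsilon^2/(12Bn)$. Let $X'$ have unit diagonal and off-diagonal entries $X_{ij}/(1+\varepsilon'/\eta)$. These entries satisfy the bounds. Also, $X'$ is the sum of $X/(1+\varepsilon'/\eta)$ and a nonnegative diagonal matrix. So $X'$ is feasible.

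All entries of $X$ are at most $2$ in absolute value. Hence $\|X'-X\|_F\le\beta:=2n\varepsilon'/\eta\le1$. Since $\|X-C\|_F\le2B$, we obtain

$$\tfrac12\|X'-X^*\|_F^2\le f(X')-f(X^*)\le\varepsilon'+2B\beta+\tfrac12\beta^2\le3B\beta=\tfrac12\varepsilon^2 .\qquad\square$$

### 4.3 Linear objectives

**Corollary 4.3** *Consider minimizing $\langle C_0,X\rangle$ over the feasible set of (1.1). Suppose that a minimizer $X^\circ$ exists, and that $B\ge2$ bounds $\|X^\circ\|_F$ and the entries of the data. For $0<\varepsilon\le1$, a matrix $X\succ0$ with*

$$\langle C_0,X\rangle\le\langle C_0,X^\circ\rangle+\varepsilon,\qquad\operatorname{res}(X)\le\varepsilon$$

*can be computed within the bounds of Theorem 3.8, and within those of Theorem 4.1 if $m+N=O(n^2)$. In particular, the Lovász theta function of any graph on $n$ vertices can be computed to additive error $\varepsilon$ within the bounds of Theorem 4.1, with $\Lambda=\log(n/\varepsilon)$.*

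*Proof* Solve (1.1) with $C=-tC_0$, where $t=B^2/\varepsilon$. Assumption (A2) holds with $B+tnB$ in place of $B$, which changes $\Lambda$ by a constant factor. The inequality $f(X)\le f(X^\circ)+\varepsilon$ gives

$$t\langle C_0,X-X^\circ\rangle\le B^2/2+\varepsilon\le t\varepsilon .$$

The theta function $\vartheta\le n$ is the maximum of $\sum_{i,j}X_{ij}$ over all $X\succeq0$ that have trace one and vanish on the edges. The computed $X$ has value at least $\vartheta-\varepsilon$. Setting its edge entries to zero and adding $\varepsilon I$ gives a positive semidefinite matrix that vanishes on the edges and has trace at most $1+(n+1)\varepsilon$. So the value of $X$ is at most $\vartheta+(n^2+n+2)\varepsilon$. It remains to rescale $\varepsilon$. □

## 5 Conclusion

We have shown that a feasible least squares semidefinite program, with a known bound on its data and optimal distance, can be solved to high accuracy with logarithmically many scalings. Each scaling is followed by $\tilde O(n+\sqrt m)$ iterations with a working set of $O(\sqrt m)$ constraints. In exact arithmetic, the expected cost per scaling is that of $\tilde O(m)$ dual gradients, and the Newton matrix need not be formed. For $O(n^2)$ constraints with $O(n^2)$ nonzeros, this lowers the best exponent known to us from $4.5$ to $4.125$.

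These are bounds on arithmetic operations. The block Krylov procedure is not numerically stable as stated, and we claim no bound on bit complexity. The constants have not been optimized, and we report no experiments. Parts (i) and (ii) of Theorem 3.8 do not depend on that procedure and hold equally with one Cholesky factorization per phase. It remains open whether the cost $\tilde O(m\tau)$ per phase can be reached in finite precision, or with only a constant number of stored vectors.
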